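\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bid}{{\bf 1}}
\newcommand{\beps}{{\boldsymbol\epsilon}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{A Short Consistency Proof for Order-based Generalized Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study multivariate regression with an unknown monotone link. The main theorem of Kharratzadeh and Coates states that maximizing the rank correlation within observations recovers the coefficient matrix almost surely. We give a short, self-contained proof that uses neither the population objective nor a uniform law of large numbers. Once the predictors are fixed, only polynomially many candidates compete with the true matrix, and Hoeffding's inequality eliminates the distant ones. The argument also gives an exponential error bound and removes the need for a known lower bound on the non-zero coefficients. It covers every case of the original statement except one with constant noise, in which we show that the statement is false. Finally, we recover the $o_p(1/\sqrt n)$ rate for the squared error.
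\end{abstract}
\end{frontmatter}

\section{Problem Setup}
Kharratzadeh and Coates~\cite{KC} study the model
\begin{equation}\label{eq:model}
\by_i^T=U(\bx_i^T\bB^*+\beps_i^T),\qquad i=1,\ldots,n,
\end{equation}
with predictors $\bx_i\in\mathbb{R}^p$, responses $\by_i\in\mathbb{R}^q$, noise $\beps_i\in\mathbb{R}^q$ and coefficient matrix $\bB^*\in\mathbb{R}^{p\times q}$. The unknown link $U:\mathbb{R}\to\mathbb{R}$ is non-decreasing and acts entrywise. A candidate $\bB$ with columns $\bb_1,\ldots,\bb_q$ is scored by the fraction of pairs of responses that it orders correctly:
\begin{equation}\label{eq:score}
S_n(\bB)\triangleq\frac1n\sum_{i=1}^n h_i(\bB),\qquad
h_i(\bB)\triangleq\binom q2^{-1}\sum_{j\ne k}\bid(y_{ij}>y_{ik})\,\bid(\bx_i^T\bb_j>\bx_i^T\bb_k)\in[0,1].
\end{equation}
The score ignores positive scaling and a common shift of the columns, so candidates are taken from the compact set
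\[
\cB\triangleq\{\bB\in\mathbb{R}^{p\times q}:\ \|\bB\|_F=1,\ \bb_q={\bf 0}\}.
\]
Throughout, $\widehat\bB_n$ is any element of $\cB$ with $S_n(\widehat\bB_n)\ge S_n(\bB^*)$. This includes every maximizer of $S_n$ over any subset of $\cB$ that contains $\bB^*$. The estimator of~\cite{KC} is the maximizer over one such subset, $\cB_\eta$, in which each of the first $q-1$ columns has an entry of magnitude at least $\eta$.

\section{Motivating Examples and Related Work}
\subsection{Learning from thresholded responses}\label{sec:example}
Suppose that $U$ is constant on each side of a threshold $\tau$ and that the noise equals a constant $\nu$. The responses then record on which side of $a=\tau-\nu$ each index $\bx_i^T\bb_j^*$ lies. This suggests looking at observations in which two indices straddle $a$, and our proof does so for every link.

The example also shows that $a\ne0$ is needed. If $a=0$, multiply the first column of $\bB^*$ by a number close to $1$ and renormalize. When $\bB^*$ has rank at least two, this produces a different matrix that generates exactly the same responses. Both matrices maximize $S_n$ for every $n$, and no estimator is consistent for both. The hypotheses of~\cite{KC} allow this case, for instance with $U(u)=\bid(u>1)$ and noise identically $1$, so it has to be excluded.

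\subsection{Consistency through the population objective}
The estimator is related to maximum rank correlation~\cite{Han} and to maximum score estimation~\cite{Man75,Man85}, especially the pairwise and rank-ordered versions of the latter~\cite{Fox,YY}. The standard consistency argument~\cite[Theorem 2.1]{NM} shows that $E[S_n]$ has a unique maximizer, that $E[S_n]$ is continuous, and that $S_n$ converges to it uniformly. The proof in~\cite{KC}, the only one we know for this model, follows that plan and obtains uniform convergence from local upper and lower envelopes. Continuity is a real obstacle: the score jumps at matrices with two equal columns, and $\cB_\eta$ contains such matrices. One can instead quote the uniform law of Vapnik and Chervonenkis~\cite{VC}, whose proof combines counting, concentration and symmetrization. One must then still show that the maximum of the discontinuous limit is well separated.

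\subsection{Conditioning on the predictors}
Our proof keeps only the counting and the concentration. The true matrix is optimal in expectation for each pair of responses at the observed predictors, so there is no need to compare the sample with the population. This removes the symmetrization, the envelopes and the question of continuity.

The individual ingredients are known. Conditional optimality is the principle behind Manski's estimator~\cite{Man75}, and a large deviation bound for binary responses appears in~\cite{Man85}. Rosen and Ura~\cite{RU}, whose method is the closest to ours, condition on the predictors and use the resulting hyperplane arrangement to build finite-sample tests in the binary model. Conditional expected scores are also used in~\cite{FIR} to prove consistency for binary system identification. Lemma~\ref{lem:count} is a crude form of the classical count of Schl\"afli and Cover~\cite{Cover}. Lemma~\ref{lem:id} is a deterministic form of the rank and rescaling arguments in~\cite{KC}.

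\section{Summary of Results}
Section~\ref{sec:theory} contains the whole proof of strong consistency~\cite[Theorem 1]{KC}, over all of $\cB$ and with an exponential bound. It also treats links that vary between observations. The only probabilistic results it quotes are the first Borel--Cantelli lemma and Hoeffding's inequality~\cite{Hoe}: the average $\bar\xi$ of $n$ independent random variables with values in $[-1,1]$ satisfies
\begin{equation}\label{eq:hoe}
P(\bar\xi\le E[\bar\xi]-u)\le e^{-nu^2/2},\qquad u>0.
\end{equation}
For completeness, Section~\ref{sec:rate} and the Appendix derive the rate in~\cite[Theorem 2]{KC}. That part is a standard chaining argument, for which we claim no novelty, and the consistency proof does not use it.

\section{Strong Consistency}\label{sec:theory}
Call $\tau$ a \emph{change point} of $U$ if $U(u)>U(v)$ whenever $u>\tau>v$. We work under the following conditions.
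\begin{itemize}
\item[{\bf (C1)}] $U$ is non-decreasing, and $a\triangleq\tau-\nu\ne0$ for some change point $\tau$ of $U$ and some point $\nu$ in the support of the noise.
\item[{\bf (C2)}] The noise entries $\epsilon_{ij}$ are i.i.d.
\item[{\bf (C3)}] The $\bx_i$ are i.i.d.\ and independent of the noise. Their law gives positive probability to every open ball and probability zero to every hyperplane.
\item[{\bf (C4)}] $\bB^*$ lies in $\cB$, has distinct columns, and has rank at least two.
\end{itemize}

In~\cite{KC}, each coordinate of $\bx_i$ is assumed to have an everywhere positive density given the others. This implies {\bf (C3)}: for a hyperplane, condition on all coordinates but one, and for an open box, impose its constraints one coordinate at a time. In place of {\bf (C1)}, that paper asks for a non-zero change point. This implies {\bf (C1)} unless the noise is a non-zero constant equal to the only change point of $U$. That is the case $a=0$ of Section~\ref{sec:example}, where consistency fails. Thus we cover every case in which the original statement is true.

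Two deterministic lemmas prepare the proof. Lemma~\ref{lem:id} finds an informative comparison that a wrong matrix reverses, and Lemma~\ref{lem:count} counts the candidates.

\begin{mylemma}[Identifiability]\label{lem:id}
Given {\bf (C4)} and $a\ne0$, for every $\bB\in\cB\setminus\{\bB^*\}$ there are $\bx\in\mathbb{R}^p$ and indices $j,k$ such that
\[
\bx^T\bb_j^*>a>\bx^T\bb_k^*\qquad\text{and}\qquad \bx^T\bb_j<\bx^T\bb_k.
\]
\end{mylemma}
\begin{proof}
Suppose that $\bx^T(\bb_j^*-\bb_k^*)$ and $\bx^T(\bb_j-\bb_k)$ never have strictly opposite signs. Then $\bb_j-\bb_k=c_{jk}(\bb_j^*-\bb_k^*)$ with $c_{jk}\ge0$ for all $j\neq k$. In particular, $\bb_j=c_{jq}\bb_j^*$ for $j<q$. If $\bb_j^*$ and $\bb_k^*$ are linearly independent, comparing coefficients gives $c_{jq}=c_{jk}=c_{kq}$. Now $\bB^*$ has two independent columns, and every non-zero column is independent of at least one of the two. So all the $c_{jq}$ are equal, and the normalization forces $\bB=\bB^*$, a contradiction.

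Hence the signs are strictly opposite for some $\bx,j,k$, and they remain so for every non-zero multiple of $\bx$. Pick $u\ne0$ strictly between $\bx^T\bb_j^*$ and $\bx^T\bb_k^*$, replace $\bx$ by $(a/u)\bx$, and exchange $j$ and $k$ if necessary.
\end{proof}

\begin{mylemma}[Counting]\label{lem:count}
For fixed $\bx_1,\ldots,\bx_n$, the array of signs of $\bx_i^T(\bb_j-\bb_k)$, $i\le n$, $j<k$, takes at most $(nq^2)^{pq}$ values as $\bB$ varies.
\end{mylemma}
\begin{proof}
We show by induction on $d$ that $m$ linear forms on $\mathbb{R}^d$ have at most $(2m+1)^d$ sign vectors in $\{-,0,+\}^m$. This is clear for $d=0$. Introduce the forms one at a time. The cells on which the signs are constant are convex, so a new non-zero form splits only cells that meet its kernel, each into at most three. By induction, at most $(2m+1)^{d-1}$ cells meet the kernel. The final count is therefore at most $1+2m(2m+1)^{d-1}\le(2m+1)^d$. Take $m=n\binom q2$ and $d=pq$.
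\end{proof}

\begin{mytheo}\label{thm:main}
Given {\bf (C1)}--{\bf (C4)}, $\widehat\bB_n\to\bB^*$ almost surely. Moreover, for each $r>0$ there are $C,c>0$ such that, for all $n$,\footnote{We take the probability space to be complete, so that events and suprema indexed by $\bB$ are measurable.}
\begin{equation}\label{eq:exp}
P\big(S_n(\bB)\ge S_n(\bB^*)\text{ for some }\bB\in\cB\text{ with }\|\bB-\bB^*\|_F\ge r\big)\le Ce^{-cn}.
\end{equation}
\end{mytheo}
\begin{proof}
Consistency follows from~\eqref{eq:exp} by the Borel--Cantelli lemma, applied with $r=1,\frac12,\frac13,\ldots$. By compactness, it suffices to prove an exponential bound with $\bB$ ranging over some neighborhood $V$ of an arbitrary point of $\cB\setminus\{\bB^*\}$. The inequalities in Lemma~\ref{lem:id} are strict, so we can choose $V$, indices $j,k$, an open ball $G$ and $\delta>0$ with
\begin{equation}\label{eq:ball}
\bx^T\bb_j^*>a+\delta,\qquad \bx^T\bb_k^*<a-\delta,\qquad \bx^T\bb_j<\bx^T\bb_k\qquad(\bx\in G,\ \bB\in V).
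\end{equation}

Let $\epsilon,\epsilon'$ be two independent noise entries, and put $\pi(s,t)\triangleq P(U(s+\epsilon)>U(t+\epsilon'))$. For $s>t$, monotonicity gives
\[
\{U(t+\epsilon)>U(s+\epsilon')\}\subseteq\{U(s+\epsilon)>U(t+\epsilon')\},
\]
so $\pi(s,t)\ge\pi(t,s)$. Suppose in addition that $s>a+\delta$ and $t<a-\delta$. When $\epsilon$ and $\epsilon'$ are both within $\delta$ of $\nu$, the numbers $s+\epsilon,s+\epsilon'$ lie above $\tau$ and $t+\epsilon,t+\epsilon'$ lie below it, so only the larger event occurs. For such $s,t$, therefore,
\begin{equation}\label{eq:gap}
\pi(s,t)-\pi(t,s)\ge\gamma\triangleq P(|\epsilon-\nu|<\delta)^2>0.
\end{equation}

Let $\rho\triangleq P(\bx_1\in G)>0$, and let $N$ count the $i\le n$ with $\bx_i\in G$. By~\eqref{eq:hoe} and {\bf (C3)}, outside an event of probability at most $e^{-n\rho^2/8}$ we have $N\ge n\rho/2$ and no vector $\bx_i^T\bB^*$ has tied entries. Condition on such predictors.

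Consider a pair of responses of observation $i$, with true indices $s>t$. Its expected contribution to $\binom q2h_i(\bB)$ is $\pi(s,t)$ if $\bB$ orders the pair as $\bB^*$ does, $\pi(t,s)$ if $\bB$ reverses it, and $0$ if $\bB$ ties it. So no matrix does better than $\bB^*$ in expectation on any pair. By~\eqref{eq:ball} and~\eqref{eq:gap}, each $\bB\in V$ does worse by at least $\gamma$ on $N$ pairs. Hence $S_n(\bB^*)-S_n(\bB)$ has conditional mean at least $\mu\triangleq\gamma\rho/q^2$. It is an average of conditionally independent terms in $[-1,1]$, so by~\eqref{eq:hoe} the event $S_n(\bB)\ge S_n(\bB^*)$ has conditional probability at most $e^{-n\mu^2/2}$.

This event depends on $\bB$ only through the sign array of Lemma~\ref{lem:count}. A union bound over the arrays that occur in $V$ gives
\[
P\big(S_n(\bB)\ge S_n(\bB^*)\text{ for some }\bB\in V\big)\le e^{-n\rho^2/8}+(nq^2)^{pq}\,e^{-n\mu^2/2},
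\]
which decays exponentially.
\end{proof}

\subsection{Separate Link Functions}
Suppose that observation $i$ has its own non-decreasing link $U_i$, with a change point $\tau_i$. If the $\tau_i$ can be taken equal to one $\tau\ne\nu$, as they can for strictly increasing links, the proof applies word for word.

More generally, it is enough that the numbers $\tau_i-\nu$ lie in a compact subset of $\mathbb{R}\setminus\{0\}$. A choice in~\eqref{eq:ball} for one value of $a$ also works, with $\delta$ halved, for all nearby values. So finitely many choices serve all observations. Intersect their neighborhoods $V$, take the smallest $\gamma$ and $\rho$, and let $N$ count the $i$ for which $\bx_i$ falls in the ball assigned to $i$. The rest is unchanged, since~\eqref{eq:hoe} does not require identical distributions.

The extension to separate links is asserted in~\cite{KC} without such a condition, but some uniformity is necessary. With Gaussian predictors and noise and $U_i(u)=\bid(u>i)$, the Borel--Cantelli lemma shows that almost surely only finitely many $\by_i$ are non-zero. The maximizers of $S_n$ then eventually form a fixed, non-empty open subset of $\cB$.

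\section{Rate of Convergence}\label{sec:rate}
We return to a common link and write
\[
S(\bB)\triangleq E[h_1(\bB)],\qquad Z_n(\bB)\triangleq S_n(\bB)-S_n(\bB^*)-S(\bB)+S(\bB^*).
\]
A matrix within distance $r$ of $\bB^*$ orders all pairs as $\bB^*$ does, unless the predictor lies in
\[
W_r\triangleq\{\bx:\ |\bx^T(\bb_j^*-\bb_k^*)|\le2r\|\bx\|\text{ for some }j\ne k\}.
\]
As $r\downarrow0$, these sets decrease to a finite union of hyperplanes, so $w(r)\triangleq P(\bx_1\in W_r)\to0$.

\begin{mylemma}\label{lem:local}
There is a constant $K$, depending only on $p$ and $q$, such that for all $n$ and $r>0$,
\[
E\Big[\sup_{\|\bB-\bB^*\|_F\le r}|Z_n(\bB)|\Big]\le K\sqrt{w(r)/n}.
\]
\end{mylemma}
The proof is deferred to the Appendix.

\begin{mytheo}
Given {\bf (C1)}--{\bf (C4)}, suppose that $S(\bB^*)-S(\bB)\ge\kappa\|\bB-\bB^*\|_F^2$ on a neighborhood of $\bB^*$ in $\cB$, where $\kappa>0$. The neighborhood may shrink with $n$, provided that it contains $\widehat\bB_n$ with probability tending to one. Then $\|\widehat\bB_n-\bB^*\|_F^2=o_p(1/\sqrt n)$.
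\end{mytheo}
\begin{proof}
Fix $r,u>0$. By Theorem~\ref{thm:main} and the hypothesis, with probability tending to one we have $\|\widehat\bB_n-\bB^*\|_F\le r$ and
\[
\kappa\|\widehat\bB_n-\bB^*\|_F^2\le S(\bB^*)-S(\widehat\bB_n)\le Z_n(\widehat\bB_n).
\]
Lemma~\ref{lem:local} and Markov's inequality give
\[
\limsup_{n\to\infty} P\big(\sqrt n\,\|\widehat\bB_n-\bB^*\|_F^2>u\big)\le \frac{K\sqrt{w(r)}}{\kappa u}.
\]
Now let $r\downarrow0$.
\end{proof}

By Taylor's theorem, the quadratic hypothesis holds if $S$ has a negative definite Hessian at its maximizer $\bB^*$, in local coordinates on the sphere $\cB$. This recovers~\cite[Corollary 1]{KC}.

\section{Conclusions}
We proved strong consistency of the order-based estimator by comparing each candidate with the true matrix at the observed predictors. In expectation, a wrong matrix gains nothing on any comparison and loses a fixed amount on a positive fraction of them. It is therefore exponentially unlikely to win, and there are only polynomially many distinct candidates. The same argument gave an exponential error bound, removed the constant $\eta$, and allowed the link to vary between observations.

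\appendix
\section{Proof of Lemma 3}
We follow Dudley's packing and chaining argument~\cite{Dud}. Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs, independent of the data. We use two standard inequalities. For i.i.d.\ $\bz_i$ and a uniformly bounded family of functions $f$, symmetrization~\cite[Lemma 2.3.1]{VW} gives
\begin{equation}\label{eq:sym}
E\sup_f\Big|\sum_{i=1}^n\big(f(\bz_i)-E[f(\bz_i)]\big)\Big|\le2E\sup_f\Big|\sum_{i=1}^n\sigma_if(\bz_i)\Big|.
\end{equation}
For a set $\mathcal{D}$ of at most $M$ vectors, each of Euclidean norm at most $R$, the sub-Gaussian maximal inequality~\cite[Section 2.5]{BLM} gives
\begin{equation}\label{eq:max}
E\max_{\bv\in\mathcal{D}}\Big|\sum_i\sigma_iv_i\Big|\le R\sqrt{2\log(2M)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Apply~\eqref{eq:sym} to the differences $h_i(\bB)-h_i(\bB^*)$ with $\|\bB-\bB^*\|_F\le r$, and condition on the data. The differences vanish unless $\bx_i\in W_r$. Let $N$ be the number of such observations; if $N=0$, there is nothing to bound. Restricted to these observations, the differences form a finite set $\cF\subset[-1,1]^N$ that contains ${\bf 0}$. By Lemma~\ref{lem:count}, its projection onto any $m$ coordinates has at most $(mq^2)^{pq}$ elements. The constants $K_1,K_2$ below depend only on $p$ and $q$.

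Put $\cF_0=\{{\bf 0}\}$. For $l\ge1$, let $\cF_l$ be a maximal subset of $\cF$ whose members pairwise differ in more than $2^{-l}N$ coordinates, and let $M=|\cF_l|$. If $M\ge2$, draw $m=\lceil2^{l+1}\log M\rceil$ coordinates independently and uniformly. Two given members agree on all of them with probability at most $(1-2^{-l})^m\le M^{-2}$. So some draw distinguishes all members, and $M\le(mq^2)^{pq}$. Taking logarithms gives $\log(2M)\le K_1l$, which also holds for $M=1$.

By maximality, each member of $\cF_l$ can be assigned a parent in $\cF_{l-1}$ from which it differs in at most $2^{1-l}N$ coordinates. Their difference has norm at most $2\sqrt{2^{1-l}N}$. Since $\cF_l=\cF$ once $2^l>N$, every member of $\cF$ is a sum of such differences, one from each level. Applying~\eqref{eq:max} at each level,
\[
E_\sigma\max_{\bv\in\cF}\Big|\sum_i\sigma_iv_i\Big|\le\sum_{l\ge1}2\sqrt{2^{1-l}N}\,\sqrt{2K_1l}\le K_2\sqrt N.
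\]
Finally, $E[\sqrt N]\le\sqrt{nw(r)}$, so dividing~\eqref{eq:sym} by $n$ proves the lemma with $K=2K_2$.
\end{proof}

\end{document}
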